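# WHEN ONE PHASE IS ENOUGH: SEARCH AND CONFIRMATION FROM A SINGLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure audit can locate one of $K$ ordered target cells, with error probability $\delta$, using $O(\log K/C_\eta+\log(1/\delta)/\kappa_\eta)$ expected noisy labels. Here $C_\eta$ is the capacity of the label channel and $\kappa_\eta$ is the divergence between its two output laws. The proof of this theorem by Anonymous (2027) combines a backtracking search, sequential boundary tests, and restarts. We prove it with one deterministic rule: query both boundaries of a weighted median until some cell has a fixed lead. One potential contracts in every round, and Markov's inequality then gives both terms of the bound. The search constant falls from $1200$ to $25$, the confirmation constant remains $4$, and the number of labels has an explicit exponential tail. The proof uses no optional stopping, Hoeffding bound, or earlier search algorithm.

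## 1 INTRODUCTION

Anonymous (2027), called the source paper below, studies network experiments in which the mechanism that delivers a treatment is unknown. Each candidate mechanism implies a causal target, and noisy measurements of exposure decide which candidates remain plausible. The paper gives lower bounds on two costs of this audit. Finding the target among $K$ possibilities takes order $\log K/C_\eta$ labels. Confirming it at level $\delta$ takes order $\log(1/\delta)/\kappa_\eta$ labels.

Its Theorem 5.6 shows that ordered targets attain both scales with universal constants. We take this as the main theorem: it completes the complexity theory and has the longest proof among the theorems of the main text. The difficulty is uniformity in the noise level $\eta$. As $\eta\to0$, $\kappa_\eta$ diverges while $C_\eta$ stays below $\log2$, so the classical bound $O(\log(K/\delta)/C_\eta)$ is too weak. The source paper therefore assigns the two costs to two procedures and alternates between them.

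One procedure suffices, because the confirmation rate is a product:

$$\kappa_\eta=s\,\ell,\qquad s=1-2\eta,\qquad \ell=\log\frac{1-\eta}{\eta}.$$

Give a cell one point for each label it predicts correctly. A lead of one point is worth $\ell$ units of log-likelihood, so a lead of $b=\log(K/\delta)/\ell$ is enough evidence to stop. Median queries with weights $\exp(s\cdot\text{score})$ give the true cell that lead after $O(\log K/s^2+b/s)$ expected labels. Since $C_\eta\le s^2$ and $b/s=\log(K/\delta)/\kappa_\eta$, both scales follow.

We make three contributions.

- **A one-phase proof.** We prove the ordered-search theorem for every true cell and all parameter values, with constants $(25,4)$ in place of $(1200,4)$ (Theorem 5.2). Appendix A contains the entire argument.
- **A shared error argument.** The rule is correct because its output contains the source paper's retained set. The same retention lemma gives that paper's causal coverage theorem, which we also prove in full (Theorem 5.3).
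- **Extensions from the same calculation.** An upper bound on the conditional label error is enough. A smaller learning rate gives any confirmation constant greater than $2$ (Proposition 5.4).

## 2 Related Work

**Proofs with both scales.** The distinction between the two rates goes back to Burnashev (1976); see also Naghshvar & Javidi (2013). For fixed noise, Gu & Xu (2023) obtain the sharp asymptotic cost of ordered search, $(1+o(1))\{(1-\delta)\log K/C_\eta+2\log(1/\delta)/\kappa_\eta\}$. They build on a capacity-achieving search routine of Dereniowski et al. (2025) and a sequential comparison test. Zhu et al. (2023, Theorem VI.1) state the matching order and credit the fixed-noise upper bound to Gu and Xu. Chiu & Javidi (2020) reach both rates asymptotically by posterior matching with interval queries. The source paper gives explicit uniform constants by adding confirmation tests and restarts to the walk of Feige et al. (1994).

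**Weighted medians.** The closest antecedent of our argument is Burnashev & Zigangirov (1974), described in English by Wang et al. (2022). They query a randomly chosen boundary of the median cell, use tempered weights, and track the odds against the truth. Nowak (2011) extends this analysis to general hypothesis classes with an adjustable learning rate. We take the tempered weights, the odds, and the idea of a one-step contraction from these works. Dereniowski et al. (2019) query the edges around a heavy vertex in turn, which anticipates our use of both boundaries. The noisy-search bounds in these papers charge at least order $\log(1/\delta)/C_\eta$ for confidence, so they do not by themselves give the theorem.

**Stopping and validity.** Stopping when one hypothesis has a fixed likelihood lead is due to Armitage (1950). Our retention proof is the change of measure of Wald (1945), a discrete form of the inequality of Ville (1939). The causal intervals use inverse-probability scores (Aronow & Samii, 2017) and Hoeffding's bound under a graph coloring (Hoeffding, 1963; Janson, 2004).

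**What is added here.** We pair the learning rate $s$ with a stopping lead measured in units of $\ell$, so that a contraction of Burnashev–Zigangirov type also yields the confirmation rate. We use a geometric-mean potential to keep the constant $4$ without randomizing the queries. We are not aware of an earlier proof along these lines.

## 3 Audit Model and Target Cells

### 3.1 Notation

Logarithms are natural. A BSC$(\eta)$ flips each bit independently with probability $\eta$. For $0<\eta<1/2$, let $s$, $\ell$, and $\kappa_\eta=s\ell$ be as in Section 1. The capacity is

$$C_\eta=(1-\eta)\log(1+s)+\eta\log(1-s).$$

From $\log(1+x)\le x$ and $\ell=\int_0^s2(1-x^2)^{-1}dx\ge2s$, we get

$$C_\eta\le s^2,\qquad \kappa_\eta\ge2s^2. \tag{1}$$

### 3.2 Candidates, labels, and retention

A finite class $\mathcal G$ contains the true mechanism $g^\star$. Candidate $g$ predicts the bit $a_q(g)$ at query $q$. The query $Q_t$ may depend on all pre-audit information, including a random seed, and on the earlier labels. Given this history, the discrete label $A_t$ has law $W_{Q_t}\{\cdot\mid a_{Q_t}(g^\star)\}$, where the channels $W_q$ are known. For fixed positive weights $w_g$ summing to one, define

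$$L_t(g)=\prod_{u\le t}W_{Q_u}\{A_u\mid a_{Q_u}(g)\},\qquad \bar L_t=\sum_gw_gL_t(g).$$

The retained set of the source paper, at level $\delta\in(0,1)$, is

$$\mathcal V_t=\{g: L_u(g)>\delta\bar L_u\text{ for all }u\le t\}. \tag{2}$$

### 3.3 Ordered target cells

In the ordered setting, the candidates $g_1,\dots,g_M$ have supplied targets $\theta_1\le\dots\le\theta_M$, and every threshold query on the index is feasible. Starting from the left, group the candidates into maximal consecutive cells $B_1,\dots,B_K$ of target diameter at most $2\varepsilon$. The first targets of the cells are more than $2\varepsilon$ apart, and no cell holds two such targets. Hence $K$ is the $2\varepsilon$-packing number.

We use only thresholds between cells. At *cut* $q\in\{1,\dots,K-1\}$, every candidate in cell $j$ predicts $\mathbf 1\{j\le q\}$. A cut *separates* two cells if their predictions differ. Each query costs one unit and returns a fresh BSC$(\eta)$ label.

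### 3.4 The main experiment

This subsection is needed only for Theorem 5.3. An assignment $Z$ for $n$ units has a known law, and candidate $g$ specifies exposures $g_i(z)\in\{0,1\}$. Outcomes satisfy $Y_i(z)=Y_i^E\{g_i^\star(z)\}$ for fixed numbers $Y_i^E(0),Y_i^E(1)$. The causal target is $\tau=n^{-1}\sum_i\{Y_i^E(1)-Y_i^E(0)\}$.

Put $\pi_{ie}(g)=\mathbb P\{g_i(Z)=e\}$ and assume $\underline\pi_g=\min_{i,e}\pi_{ie}(g)>0$. With adjustments $m_{ie}$ computed from external data independent of $Z$, the scores are

$$\psi_i(g)=m_{i1}-m_{i0}+\sum_{e=0}^1(2e-1)\frac{\mathbf 1\{g_i(Z)=e\}}{\pi_{ie}(g)}\{Y_i(Z)-m_{ie}\}.$$

Two conditions hold given the external data. First, $|Y_i(z)-m_{ie}|\le R_g$ for every possible $z$ with $g_i(z)=e$, where $0<R_g<\infty$. Second, the scores have a dependency graph with chromatic number $\chi$, so the units split into $\chi$ classes within which the scores are independent. Candidate $g$ has the interval

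$$I(g)=\frac1n\sum_i\psi_i(g)\pm\rho_g,\qquad \rho_g=\frac{R_g}{\underline\pi_g}\sqrt{\frac{2\chi\log\{2/(\alpha w_g)\}}{n}}.$$

The causal envelope $\mathcal C_t$ is the convex hull of the intervals $I(g)$ with $g\in\mathcal V_t$. It is empty if $\mathcal V_t$ is empty.

## 4 Median Auditing with a Stopping Lead

The *score* $S(j)$ of cell $j$ is the number of labels so far that agree with its predictions. All scores start at zero. Set

$$b=\frac{\log(K/\delta)}{\ell}. \tag{3}$$

**Algorithm 1.** Repeat the following round.

1. Give cell $j$ the weight $e^{sS(j)}$. Let $c$ be the first cell such that cells $1,\dots,c$ carry at least half of the total weight.
2. Query cuts $c-1$ and $c$ once each, omitting the nonexistent cuts $0$ and $K$. Update the scores.
3. If the score of some cell exceeds every other score by at least $b$, stop and return the hull of that cell's targets.

Write $\mathsf T$ for the number of labels used. The analysis needs one property of the median $c$: each of the sets $\{j\le c\}$ and $\{j\ge c\}$ carries at least half of the weight.

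## 5 Retention, Audit Cost, and Causal Coverage

One lemma controls the error of every query rule. We apply it first to Algorithm 1 and then to the causal envelope. Appendices A and B give the proofs.

### 5.1 The true candidate is retained

**Lemma 5.1** (Retention)**.** *In the model of Section 3.2, every query rule satisfies $\mathbb P\{g^\star\in\mathcal V_t\text{ for all }t\}\ge1-\delta$.*

### 5.2 One rule attains both scales

**Theorem 5.2** (Ordered search; Theorem 5.6 of the source paper)**.** *In the setting of Section 3.3, let $K\ge2$, $0<\delta<1$, and $0<\eta<1/2$. Under every candidate, Algorithm 1 stops almost surely and returns the target hull of the true cell with probability at least $1-\delta$. Its cost satisfies*

$$\sup_{g\in\mathcal G}\mathbb E_g\mathsf T\le25\,\frac{\log K}{C_\eta}+4\,\frac{\log(1/\delta)}{\kappa_\eta}. \tag{4}$$

*Moreover, for every $g$ and $x\ge0$,*

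$$\mathbb P_g\left\{\mathsf T>2+\frac{8(x+\log K)}{s^2}+\frac{4\log(K/\delta)}{\kappa_\eta}\right\}\le e^{-x}. \tag{5}$$

*When $K=1$, no label is needed. When $\eta=0$, ordinary bisection uses at most $\lceil\log_2K\rceil$ labels.*

The proof rests on a dichotomy. If the median is the true cell, its boundaries separate the truth from every rival. If it is not, one boundary separates the truth from at least half of the total weight. In both cases the same potential shrinks in expectation by the factor $1-s^2/4$. The rule never has to decide whether it is searching or confirming.

The proof also shows that $\mathcal V_{\mathsf T}$ lies inside the returned cell when the mixture gives all cells equal weight. Thus (4) and (5) bound the time until the retained set itself has target diameter at most $2\varepsilon$.

### 5.3 Causal coverage at all audit times

**Theorem 5.3** (Anytime coverage; Theorem 5.3 of the source paper)**.** *In the setting of Sections 3.2 and 3.4, let $\alpha,\delta>0$ with $\alpha+\delta<1$. For every query rule, the conclusion of Lemma 5.1 holds and*

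$$\mathbb P\{\tau\in\mathcal C_t\text{ for all }t\}\ge1-\alpha-\delta.$$

*In particular, the envelope has this coverage at every almost surely finite stopping time.*

The original proof of this statement is already short, and we claim no new idea for it. We follow that proof, with Lemma 5.1 in place of its two supermartingale lemmas. As its Proposition C.5 observes, only the true candidate's interval has to cover.

### 5.4 Bounded errors and smaller learning rates

**Proposition 5.4** (Robustness and the confirmation constant)**.** *Let $K,\delta,\eta$ be as in Theorem 5.2. Suppose only that each label is wrong with conditional probability at most $\eta$, given the past. Run Algorithm 1 with weights $e^{usS(j)}$, where $0<u\le1$. It errs with probability at most $\delta$, and*

$$\mathbb E\,\mathsf T\le2+\frac{8(1+\log K)}{u(2-u)s^2}+\frac4{2-u}\cdot\frac{\log(K/\delta)}{\kappa_\eta}. \tag{6}$$

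By (1), the constant $4$ in (4) can therefore be replaced by any number greater than $2$, at the price of a larger search constant. The limit $2$ is the coefficient in the lower bound of Gu & Xu (2023).

## 6 Discussion

**What the proof removes.** Table 1 compares the two proofs of Theorem 5.2. A proof that calls a capacity-achieving search routine still needs the analysis of that routine and of the tests that follow it. Lemma A.1 does the work of both.

Table 1: Steps in the proof of the ordered-search theorem.

| Task | Source paper, Appendix D.5 | This paper |
|---|---|---|
| Reduce noise | Majority votes and Hoeffding's inequality | Not needed |
| Search | Backtracking on a tree with infinite chains; martingale concentration | Lemma A.1 |
| Confirm | Asymmetric sequential tests; optional stopping and overshoot | The same lemma |
| Recover from a wrong proposal | Restarts with increasing thresholds | Not needed |
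| Bound the error | Ville's inequality, summed over attempts | Lemma 5.1, used once |
| Bound the cost | Geometric sums over attempts | Markov's inequality and a tail sum |

**Why the learning rate matters.** With weights $e^{\lambda S(j)}$, the contraction argument pays for a drop of order $\lambda b$ in the logarithm of the potential. Burnashev and Zigangirov use $\lambda=\ell/2$ for fixed length and $\lambda=\ell$ for variable length. Either choice makes this drop of order $\log(K/\delta)$, however reliable the labels are, while a round guarantees only a bounded drop. The choice $\lambda=s$ keeps a contraction rate of order $s^2$ and reduces the required drop to order $sb$. The ratio $sb/s^2$ equals $\log(K/\delta)/\kappa_\eta$.

## 7 Limitations

The order of the bound is known; the contribution is the proof and its uniform constants. The constant $25$ is not sharp, and Gu & Xu (2023) have better leading constants for fixed noise and large $K$. As in the source theorem, the target order must be supplied, every cut must be feasible, and $\eta$ or an upper bound on it must be known.

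# Appendices

## A Proofs for Retention and Ordered Search

### A.1 Proof of Lemma 5.1

*Proof.* Condition on the pre-audit information. A finite label string $y$ then determines its queries. Its likelihood $L_y(g)$ is the probability that labels generated from $g$ begin with $y$.

Let $\mathcal Y$ be the set of strings whose last label causes the first rejection of $g^\star$. No member of $\mathcal Y$ extends another, so $\sum_{y\in\mathcal Y}L_y(g)\le1$ for every $g$. By (2), the probability of ever rejecting $g^\star$ is

$$\sum_{y\in\mathcal Y}L_y(g^\star)\le\delta\sum_gw_g\sum_{y\in\mathcal Y}L_y(g)\le\delta.\qquad\square$$

### A.2 Contraction in one round

Let $k$ be the true cell. Rescale the weights so that cell $k$ has weight one, which does not change the median. The total weight of the rivals and the potential are

$$O=\sum_{j\ne k}e^{s\{S(j)-S(k)\}},\qquad \Phi=\sqrt{O(1+O)}.$$

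A prime denotes the value after one more round.

**Lemma A.1** (Contraction)**.** *Conditional on any history of completed rounds, $\mathbb E\,\Phi'\le(1-s^2/4)\,\Phi$.*

*Proof.* Put $\gamma=s^2/2$. A cut that does not separate $j$ from $k$ leaves the rescaled weight of $j$ unchanged. A cut that does separate them multiplies it by $e^{-s}$ if the label is correct and by $e^s$ otherwise. The mean multiplier is

$$(1-\eta)e^{-s}+\eta e^s=\cosh s-s\sinh s=1-\int_0^sx\cosh x\,dx\le1-\gamma. \tag{7}$$

Let $D$ be the weight of the cells separated from $k$ by at least one cut of the round. The label errors are independent, so

$$\mathbb E\,O'\le O-\gamma D.$$

If $c=k$, every rival is separated and $D=O$. Hence

$$\mathbb E\,O'\le(1-\gamma)O,\qquad \mathbb E(1+O')\le1+O.$$

If $c>k$, cut $c-1$ separates $k$ from all $j\ge c$. If $c<k$, cut $c$ separates $k$ from all $j\le c$. In either case the median property gives $D\ge(1+O)/2$. Hence

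$$\mathbb E\,O'\le(1-\gamma/2)O,\qquad \mathbb E(1+O')\le(1-\gamma/2)(1+O).$$

Since $1-\gamma\le(1-\gamma/2)^2$, the Cauchy–Schwarz inequality gives, in all cases,

$$\mathbb E\,\Phi'\le\sqrt{\mathbb E\,O'\cdot\mathbb E(1+O')}\le(1-\gamma/2)\,\Phi.\qquad\square$$

### A.3 Proof of Theorem 5.2

*Proof.* The statements for $K=1$ and $\eta=0$ are immediate.

**Cost.** Let $N$ be the stopping round, so that $\mathsf T\le2N$. For the analysis, let steps 1 and 2 continue forever, and write $O_r,\Phi_r$ for the values after $r$ rounds. Since $\Phi_0\le K$, Lemma A.1 gives $\mathbb E\,\Phi_r\le Ke^{-rs^2/4}$.

If $N>r$, the true cell does not lead by $b$ after round $r$. Some rival then has $S(j)-S(k)>-b$, so $\Phi_r\ge\sqrt{O_r}>e^{-sb/2}$. By Markov's inequality,

$$\mathbb P(N>r)\le\min\{1,e^{-(r-r_0)s^2/4}\},\qquad r_0=\frac{4\log K}{s^2}+\frac{2b}{s}. \tag{8}$$

Thus $N$ is finite almost surely. The bound in (8) is nonincreasing in $r$, and its integral over $r\ge0$ is $r_0+4/s^2$. Therefore $\mathbb EN=\sum_{r\ge0}\mathbb P(N>r)\le1+r_0+4/s^2$. Using $b/s=\log(K/\delta)/\kappa_\eta$, and then $s\le1$ and $\kappa_\eta\ge2s^2$, we obtain

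$$\mathbb E\,\mathsf T\le2+\frac{8(1+\log K)}{s^2}+\frac{4\log(K/\delta)}{\kappa_\eta}\le\frac{10(1+\log K)}{s^2}+\frac{4\log(1/\delta)}{\kappa_\eta}.$$

This proves (4), because $1\le\frac32\log K$ and $C_\eta\le s^2$. Taking $r=\lceil r_0+4x/s^2\rceil$ in (8) proves (5).

**Error.** Choose the mixture weights $w_g=1/(K|B_j|)$ for $g\in B_j$. All candidates in cell $j$ have the likelihood $L_t(j)=\eta^te^{\ell S(j)}$, and $\bar L_t=K^{-1}\sum_jL_t(j)$. If the algorithm returns cell $\hat\jmath$, then (3) gives, for every $j\ne\hat\jmath$,

$$L_{\mathsf T}(j)\le e^{-\ell b}L_{\mathsf T}(\hat\jmath)=\frac\delta K\,L_{\mathsf T}(\hat\jmath)\le\delta\bar L_{\mathsf T}.$$

Hence $\mathcal V_{\mathsf T}\subseteq B_{\hat\jmath}$. A wrong output therefore requires the rejection of $g^\star$, which has probability at most $\delta$ by Lemma 5.1. $\square$

## B Proofs for Causal Coverage and Robustness

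### B.1 Proof of Theorem 5.3

We use Hoeffding's lemma (Hoeffding, 1963): a centered variable $X$ with values in an interval of length $2d$ satisfies $\mathbb Ee^{vX}\le e^{v^2d^2/2}$ for all real $v$.

*Proof.* Condition on the external data and write $g=g^\star$. On $\{g_i(Z)=e\}$ we have $Y_i(Z)=Y_i^E(e)$, so $\mathbb E\psi_i(g)=Y_i^E(1)-Y_i^E(0)$. The centered score $X_i=\psi_i(g)-\mathbb E\psi_i(g)$ lies in an interval of length $2d$, where $d=R_g/\underline\pi_g$.

Let $J_1,\dots,J_\chi$ be the color classes. Hölder's inequality, independence within each class, and Hoeffding's lemma give

$$\mathbb Ee^{v\sum_iX_i}\le\prod_{a=1}^\chi\Big(\prod_{i\in J_a}\mathbb Ee^{\chi vX_i}\Big)^{1/\chi}\le e^{n\chi v^2d^2/2}.$$

Markov's inequality with $v=\pm\rho_g/(\chi d^2)$ yields

$$\mathbb P\{\tau\notin I(g)\}\le2\exp\{-n\rho_g^2/(2\chi d^2)\}=\alpha w_g\le\alpha.$$

The same bound holds after averaging over the external data. By Lemma 5.1 and a union bound, with probability at least $1-\alpha-\delta$ we have $\tau\in I(g^\star)\subseteq\mathcal C_t$ for all $t$. On that event the inclusion also holds at every finite stopping time. $\square$

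### B.2 Proof of Proposition 5.4

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale starting at one ever reaches a level $y>0$ with probability at most $1/y$.

*Proof.* Put $\lambda=us$, and define $O$ and $\Phi$ with $\lambda$ in place of $s$ in the exponent. The mean multiplier at a separating cut increases with the error probability. Given the past, it is therefore at most

$$\cosh\lambda-s\sinh\lambda=1-\{s-\tanh(\lambda/2)\}\sinh\lambda\le1-\gamma,\qquad\gamma=\lambda(s-\lambda/2).$$

Conditioning on the labels of a round one at a time gives $\mathbb E\,O'\le O-\gamma D$. The rest of Lemma A.1 is unchanged, so $\mathbb E\,\Phi'\le(1-\gamma/2)\Phi$. As in (8), $\mathbb P(N>r)\le Ke^{(\lambda b-\gamma r)/2}$, and the tail sum gives

$$\mathbb E\,\mathsf T\le2+\frac{4(1+\log K)+2\lambda b}{\gamma}.$$

Substituting $\gamma=u(2-u)s^2/2$ gives (6).

For the error, fix $j\ne k$. The process $e^{\ell\{S(j)-S(k)\}}$, indexed by labels, is a nonnegative supermartingale starting at one. Indeed, its mean multiplier at a separating cut is at most $(1-\eta)e^{-\ell}+\eta e^\ell=1$, and other cuts leave it unchanged. Returning cell $j$ requires this process to reach $e^{\ell b}=K/\delta$, which has probability at most $\delta/K$. Summing over $j\ne k$ completes the proof. $\square$
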